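\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\e{\varepsilon}\def\a{\alpha}\def\g{\gamma}\def\O{\Omega}
\def\t{\theta}\def\vt{\vartheta}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}
\def\B{\mathcal{B}}\def\F{\mathcal{F}}\def\PP{\mathcal{P}}\def\LL{\mathcal{L}}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}\def\supp{\operatorname{supp}}

\title{Exact error asymptotics for one-sided sampling of non-vanishing band-limited signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a signal is bounded by 1, has spectrum in $[-\O,\O]$ for a fixed $\O\in(0,\pi)$, and is observed at the non-positive integers with errors at most $\e$. The paper finds the asymptotics, as $\e\to0$, of the minimax error of recovery at any fixed real time other than a sampling point. This includes the constant, which involves Wallis' product taken along Beatty sequences. An explicit one-sided interpolation formula attains this error up to a constant factor. Asymptotics are also found for times proportional to $\log(1/\e)$, away from the sampling points and from two critical ratios. These ratios give the delay needed for stable interpolation and the horizon of prediction.
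\end{abstract}

\section{Introduction}
An oversampled band-limited signal can be recovered in a stable way if samples are available on both sides of the point of interest. For bounded signals, this goes back to Cartwright \cite{C}; see also \cite{Boas}. For bounded signals with spectrum in $[-\O,\O]$, $\O<\pi$, Dokuchaev \cite{D24} obtained an explicit formula
\begin{equation}\label{two}
x(t)=\sum_{k\in\Z}a_k(t)x(k),\qquad a_k(t)=O(k^{-2}).
\end{equation}
He also showed (\cite{D24}, Corollary 2.3) that the one-sided sample $\{x(k)\}_{k\le0}$ already determines $x$. This corollary rests on the predictors from \cite{D23} and comes without an error estimate.

Quantitative results on one-sided recovery mostly concern signals of finite energy. Recovery from $n$ exact samples was studied by Slepian \cite{S} and Landau \cite{L}. Recently, Huang and Zhang \cite{HZ} proved that its optimal error on $[0,1]$ has the order $\sin^n(\O/2)$. Landau also showed that errors in the samples limit the distance of useful extrapolation, however long the record is. For a stationary sequence with spectral density $1$ in the band and $\e^2$ outside it, the Szeg\H{o}--Kolmogorov formula \cite{GS} gives the one-step prediction error $\e^{1-\O/\pi}$. Power laws with exponents depending on the point are known in several problems of analytic continuation \cite{BDM,DT,GH}, and \cite{BDM} finds a range of extrapolation that grows logarithmically in $1/\e$. We are not aware of exact asymptotics for bounded signals under bounded noise, where Hilbert space methods do not give the answer.

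Our aim is to determine how far the one-sided uniqueness in \cite{D24} can be improved towards a formula such as (\ref{two}). We prove that, for fixed $\O\in(0,\pi)$ and fixed real $t\ne0,-1,-2,\dots$, the minimax error for signals bounded by 1 and noise bounded by $\e$ satisfies
\begin{equation}\label{fixed}
E(\e,t)\sim\sqrt{\frac\pi2}\,\frac{D_0}{|\Gamma(t)|}
\Big(\frac{2\sin\O}{\pi}\log\frac1\e\Big)^{t-1/2}\e^{1-\O/\pi},\qquad \e\to0.
\end{equation}
Here
\begin{equation}\label{W}
D_0=\exp\int_{\O/\pi}^1\log W(\beta)\,d\beta,\qquad
W(\beta)=\prod_{n=1}^\infty\Big(1-\frac1{(2\lfloor n/\beta\rfloor+1)^2}\Big)^{-1}.
\end{equation}
The power of $\e$ is the one suggested by the Szeg\H{o}--Kolmogorov formula. The point of (\ref{fixed}) lies in the other factors, and in its validity between past samples. In particular, there is no exact absolutely convergent one-sided formula at any such $t$, however far in the past. Stable interpolation requires a delay that grows with the precision, and the critical delay is $\pi^{-1}\tan(\O/2)\log(1/\e)$.

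The results are stated in Section \ref{SecM}, and Section \ref{SecE} gives examples. The tools and the proofs are in Sections \ref{SecB} and \ref{SecP}.

\section{The main result: optimal error and a one-sided formula}\label{SecM}
\subsection*{Some notations}
We fix $\O\in(0,\pi)$ and set
\[
\a=\O/\pi,\qquad \g=\pi^{-1}\log(1/\e),\qquad L=2\g\sin\O .
\]
Unless stated otherwise, limits are taken as $\e\to0$. Constants may depend on $\O$.

Let $\B$ be the class considered in \cite{D24}. It consists of the bounded continuous $x:\R\to\mathbb C$ such that $\int xy=0$ for all $y\in L_1(\R)$ whose Fourier transform vanishes on $(-\O,\O)$. This is the Bernstein space of entire functions of exponential type at most $\O$ that are bounded on $\R$. The letter $k$ always denotes an integer. We write
\[
\|x\|=\sup_{u\in\R}|x(u)|,\qquad \|x\|_-=\sup_{k\le0}|x(k)|,\qquad
\|x\|_\e=\max(\|x\|,\ \|x\|_-/\e).
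\]

\begin{definition}
For $t\in\R$, let $E(\e,t)=\sup\{|x(t)|:\ x\in\B,\ \|x\|_\e\le1\}$.
\end{definition}

Suppose that $x\in\B$, $\|x\|\le1$, and that we observe $\tilde x(k)$, $k\le0$, with $\|\tilde x-x\|_-\le\e$. No estimate of $x(t)$, linear or not, has worst-case error below $E(\e,t)$, since both $x$ and $-x$ are compatible with zero data when $\|x\|_\e\le1$. By the Hahn--Banach theorem, this bound is attained; see \cite{MR}. Thus $E(\e,t)$ is the minimax error.

For $|w|<1$, let
\[
q(w)=1-2w\cos\O+w^2,\qquad
\Phi(w)=i\log\frac{1-e^{i\O}w}{1-e^{-i\O}w},\qquad
\zeta(w)=w\Phi'(w)=\frac{2w\sin\O}{q(w)},
\]
where $\Phi(0)=0$. Since $\zeta'(w)=2\sin\O\,(1-w^2)/q(w)^2$, the function $\zeta$ maps $(-1,1)$ increasingly onto $(\sigma_-,\sigma_+)$, where
\[
\sigma_-=-\tan(\O/2),\qquad \sigma_+=\cot(\O/2).
\]
We denote the inverse map by $\sigma\mapsto w_\sigma$. For $w\in(-1,1)$, let
\[
D(w)=\exp\Big(\frac1\pi\int_\O^\pi\frac{1-w^2}{1-2w\cos\t+w^2}\,\log W(\t/\pi)\,d\t\Big),
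\]
so that $D(0)=D_0$. Finally, let
\[
e^{-\g\Phi(w)}=\sum_{n\ge0}v_nw^n,\qquad G(t)=\sum_{n\ge0}\frac{v_n}{n+t}.
\]
The function $e^{-\g\Phi}$ is Carleman's quenching function for an arc; see \cite{A}. It is bounded, so $\{v_n\}\in\ell_2$ and the series for $G$ converges absolutely. The $v_n$ are Meixner--Pollaczek polynomials in $\g$. They satisfy $v_{-1}=0$, $v_0=1$, and $(n+1)v_{n+1}=(2n\cos\O-L)v_n-(n-1)v_{n-1}$.

\begin{theorem}\label{ThM}
Let $t=t(\e)$ be real and bounded away from $\{0,-1,-2,\dots\}$, and let $t/\g\to\sigma\in(\sigma_-,\sigma_+)$. Then $G(t)\ne0$ for small $\e$, and
\begin{equation}\label{main}
E(\e,t)\sim\sqrt{\frac{\pi}{2\g\,\zeta'(w_\sigma)}}\;\frac{D(w_\sigma)\,\e^{1-\a}}{|G(t)|}.
\end{equation}
The absolutely convergent formula
\begin{equation}\label{one}
\widehat x(t)=\frac1{G(t)}\sum_{n\ge0}\frac{v_n}{n+t}\,\tilde x(-n)
\end{equation}
satisfies $|x(t)-\widehat x(t)|=O(E(\e,t))$, uniformly over $x\in\B$ and $\tilde x$ with $\|x\|\le1$ and $\|\tilde x-x\|_-\le\e$.
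\end{theorem}

\begin{corollary}\label{CorE}
Relation (\ref{fixed}) holds for every fixed real $t\ne0,-1,-2,\dots$. If $t$ is as in Theorem \ref{ThM} and $\sigma\ne0$, then
\[
E(\e,t)\sim c\,D(w_\sigma)|w_\sigma|^{1/2}\,\e^{\kappa(t/\g)},\qquad
\kappa(\sigma)=1-\a-\frac{\Phi(w_\sigma)-\sigma\log|w_\sigma|}{\pi},
\]
where $c=1/2$ for $\sigma>0$, and $c=|\sin\pi t|$ for $\sigma<0$.
\end{corollary}

\begin{corollary}\label{CorC}
Fix a real $t\ne0,-1,-2,\dots$. There is $c>0$ such that the following holds for all small $\eta>0$. If $\{a_k\}\in\ell_1$ and $|x(t)-\sum_{k\le0}a_kx(k)|\le\eta\|x\|$ for all $x\in\B$, then
\[
\sum_{k\le0}|a_k|\ge c\,\eta^{-\a/(1-\a)}\big(\log(1/\eta)\big)^{(t-1/2)/(1-\a)}.
\]
This order is attained by (\ref{one}) with a suitable $\e$. In particular, $\eta=0$ is impossible.
\end{corollary}

It remains to consider $\sigma\notin[\sigma_-,\sigma_+]$. For $\vt\in(0,\pi)$ and $\tau\in(0,1)$, let $\LL(\vt,\tau)$ be the infimum of $\sum_{k\in\Z}|a_k|$ over the sequences such that
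\begin{equation}\label{rep}
\sum_{k\in\Z}a_ke^{ik\t}=e^{i\tau\t},\qquad |\t|\le\vt .
\end{equation}
This is the least noise amplification of a two-sided formula for the bandwidth $\vt$. It is finite by (\ref{two}).

\begin{theorem}\label{ThO}
\begin{enumerate}
\item Let $t=m+\tau$, where $\tau\in(0,1)$ is fixed, $m=m(\e)\in\Z$, and $t/\g\to\sigma\in(-\infty,\sigma_-)$. Then $E(\e,t)\sim\LL(\vt,\tau)\,\e$, where $\vt\in(\O,\pi)$ is defined by $\cos\vt=\cos\O+\sigma^{-1}\sin\O$.
\item If $t/\g\to\sigma\in(\sigma_+,\infty)$, then $E(\e,t)\to1$.
\end{enumerate}
\end{theorem}

Thus, beyond the critical delay, the loss of the future samples costs exactly as much as widening the band from $\O$ to $\vt$. Beyond the horizon $\sigma_+\g$, the estimate $0$ is asymptotically optimal.

\section{Some examples}\label{SecE}
For irrational $\beta\in(0,1)$ and $k\ge1$, the number $\lfloor(k+1)\beta\rfloor-\lfloor k\beta\rfloor$ is $1$ if $k$ has the form $\lfloor n/\beta\rfloor$, and is $0$ otherwise. We integrate it over $(\a,1)$ and use Wallis' formula
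\begin{equation}\label{Wallis}
\prod_{k\ge1}\frac{(2k+1)^2}{4k(k+1)}=\frac4\pi .
\end{equation}
With $\{\cdot\}$ denoting the fractional part, this gives
\[
\log D_0=\frac{1-\a^2}2\log\frac4\pi+\sum_{k\ge1}(b_k-b_{k+1})\log\frac{(2k+1)^2}{4k(k+1)},\qquad
b_k=\frac{\{k\a\}(1-\{k\a\})}{2k}.
\]
\begin{itemize}
\item For $\O=\pi/2$, we have $D_0\approx1.11$ and
\[
E(\e,1)\sim D_0\sqrt{\e\log(1/\e)},\qquad E(\e,\tfrac12)\sim D_0\sqrt{\e/2},\qquad
E(\e,-\tfrac12)\sim\frac{\pi D_0\sqrt{\e}}{4\sqrt2\,\log(1/\e)}.
\]
\item For $\O=5\pi/12$, the bandwidth used in the experiments of \cite{D24}, the power of $\e$ in (\ref{fixed}) is $7/12$. The critical delay is about $0.244\log(1/\e)$, and the horizon is about $0.415\log(1/\e)$.
\end{itemize}

\section{Background: local frequencies of signals with small past samples}\label{SecB}
This section states the lemmas needed for the theorems. Informally, they say that a signal with $\|x\|_\e\le1$ can carry, near the time $\g\xi$, only the frequencies up to a certain $\vt(\xi)$, and that lower frequencies can be added freely.

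\subsection{Some notations and two identities}
We identify functions on the unit circle with $2\pi$-periodic functions of $\t$. Such a function is called analytic if its negative Fourier coefficients vanish. Let $I=(-\O,\O)$ and $J=(\O,2\pi-\O)$. On the circle, $\Re\Phi=\pi-\O$ on $I$, $\Re\Phi=-\O$ on $J$, and $\Im\Phi=\psi$, where
\[
\psi(\t)=\log\Big|\frac{\sin((\O+\t)/2)}{\sin((\O-\t)/2)}\Big|,\qquad
s(\t):=\psi'(\t)=\zeta(e^{i\t})=\frac{\sin\O}{\cos\t-\cos\O}.
\]
Hence $V=e^{-\g\Phi}$ and $1/V$ are bounded analytic functions, and
\begin{equation}\label{V}
V=\e^{1-\a}e^{-i\g\psi}\ \hbox{ on }I,\qquad V=\e^{-\a}e^{-i\g\psi}\ \hbox{ on }J .
\end{equation}
We have $|s|\ge c>0$ and $|s'|=|\zeta'|\le Cs^2$. The even function $s$ maps $(0,\O)$ and $(\O,\pi)$ increasingly onto $S_+=(\sigma_+,\infty)$ and $S_-=(-\infty,\sigma_-)$, respectively. For $\xi\in S_+\cup S_-$, let $\vt(\xi)$ be the inverse function, and let
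\[
p(\xi)=\psi(\vt(\xi))-\xi\vt(\xi),\qquad \phi(\xi)=\g p(\xi)+\pi/4 .
\]
Then $p'=-\vt$ and $p''<0$.

We write $\check F(u)=\frac1{2\pi}\int F(\t)e^{iu\t}d\t$. If $F(\t)=\int e^{-iu\t}d\mu(u)$ on $I$ for a finite measure $\mu$, we set $\langle x,F\rangle=\int x\,d\mu$ for $x\in\B$. This does not depend on the choice of $\mu$, as is seen from the definition of $\B$ after convolving $\mu$ with an approximate identity. Extending a Lipschitz function $F$ from $I$ to a compactly supported Lipschitz function, we obtain, uniformly in $t\in\R$,
\begin{equation}\label{Lip}
|\langle x,e^{-it\t}F\rangle|\le C\|x\|\sup_I(|F|+|F'|).
\end{equation}

Let $\F$ be the space of Lipschitz functions on the circle that vanish at $\t=\pm\O$. For $f\in\F$, we have $\sup|fs|\le C\sup|f'|$. Define
\[
K_If(u)=\frac1{2\pi}\int_Ife^{i(u\t-\g\psi)}d\t,\qquad
K_Jf(k)=\frac1{2\pi}\int_Jfe^{i(k\t-\g\psi)}d\t,
\]
\[
\Lambda(f,x)=\int_\R x(u)K_If(u)\,du-\frac1\e\sum_{k\le0}x(k)K_Jf(k),\qquad
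Xf(u)=\int_Ife^{i(\g\psi-u\t)}d\t .
\]
Clearly, $Xf\in\B$. Let $N_\g(f)=\g^{1/2}\|fs\|_2+\g^{-1/2}\|f'\|_2$, where $\|\cdot\|_2$ is the norm of $L_2(-\pi,\pi)$.

\begin{lemma}\label{L1}
Let $f\in\F$, $x\in\B$, and $\g\ge1$.
\begin{enumerate}
\item The norms $\|K_If\|_{L_1}$, $\|K_If\|_{\ell_1}$, $\|K_Jf\|_{\ell_1}$ are at most $CN_\g(f)$. Hence $|\Lambda(f,x)|\le CN_\g(f)\|x\|_\e$.
\item If $f$ is analytic, then $\Lambda(f,x)=\sum_{k\le0}x(k)K_If(k)$. Hence $|\Lambda(f,x)|\le C\e N_\g(f)\|x\|_\e$.
\item If $f$ is analytic and has mean zero, then $Xf(k)=-\e\int_Jfe^{i(\g\psi-k\t)}d\t$ for $k\le0$.
\end{enumerate}
\end{lemma}

\subsection{Localisation in time and frequency}
\begin{lemma}\label{L2}
Let $U$ be $(0,\O)$ or $(\O,\pi)$. For $f\in C_c^\infty(U)$, uniformly in $\xi\in\R$,
\[
\sqrt{\frac\g{2\pi}}\int_Ufe^{i\g(\psi-\xi\t)}d\t=\frac{f(\vt(\xi))}{\sqrt{s'(\vt(\xi))}}\,e^{i\phi(\xi)}+O\Big(\frac1{\g(1+\xi^2)}\Big),
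\]
where the main term is read as zero for $\xi\notin s(U)$. If $f$ is smooth on $\overline U$ and vanishes at the endpoints, the same holds with a uniform error $o(1)$.
\end{lemma}

\begin{lemma}\label{L3}
Let $Y$ be a compact interval, and let $\rho\in C_c^\infty(I)$ (case $I$) or $\rho\in C_c^\infty(J)$ (case $J$). The following holds uniformly in $u\in\g Y$.
\begin{enumerate}
\item Let $s>\max Y$ on $\supp\rho$, and let $x\in\B$. Then, in the cases $I$ and $J$ respectively,
\[
\int_\R x(v)\check\rho(v-u)\,dv=O(\g^{-2})\|x\|_\e,\qquad
\sum_{k\le0}x(k)\check\rho(k-u)=O(\e\g^{-2})\|x\|_\e .
\]
\item Let $s<\min Y$ on $\supp\rho$. Then there is $y_u\in\B$ such that
\begin{align*}
&\|y_u-\check\rho(u-\cdot)\|=O(\g^{-2}),\quad \|y_u\|_-=O(\e\g^{-2})&&\hbox{in case }I,\\
&\|y_u\|=O(\g^{-2}),\quad \|y_u-\e\check\rho(u-\cdot)\|_-=O(\e\g^{-2})&&\hbox{in case }J.
\end{align*}
\end{enumerate}
\end{lemma}

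A {\em chirp of order} $j\in\Z$ is a function $h(u)=\chi(u/\g)e^{ij\g p(u/\g)}$, where $\chi$ is a fixed function from $C_c^\infty(S_+)$ or $C_c^\infty(S_-)$. Let $d(\t)$ be the distance from $\t$ to $2\pi\Z$.

\begin{lemma}\label{L4}
Let $h$ be a chirp of order $j\ne0$, and let $x\in\B$. The conditions on $\vt$ below are assumed on $\supp\chi$.
\begin{enumerate}
\item $\int h(u)du=O(\sqrt\g)$ and $\sum_kh(k)=O(\sqrt\g)$.
\item If $\supp\chi\subset S_+$, $|j|\ge2$, and $|j|\vt\ne\O$, then $\int xh=O(1)\|x\|_\e$.
\item If $\supp\chi\subset S_-$ and $d(j\vt)>\vt$, then $\sum_{k\le0}x(k)h(k)=O(\e)\|x\|_\e$.
\item If $\supp\chi\subset S_-$, $d(j\vt)<\vt$, and $d(j\vt)\ne\O$, then there is $y\in\B$ with $\|y\|=O(1/\g)$ and $\|y-\e h\|_-=O(\e/\g)$.
\end{enumerate}
\end{lemma}

\subsection{Aliasing and Wallis' product}
By Lemma \ref{L4}(iv), a harmonic that aliases to a lower frequency can be used to flatten the past samples. The next two lemmas show that the resulting gain in amplitude is $W$. Let $A$ be the even function on the circle given by $A(\t)=1$ on $[0,\O]$ and $A(\t)=W(\t/\pi)$ on $(\O,\pi]$. By (\ref{Wallis}), $1\le A\le4/\pi$.

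\begin{lemma}\label{L5}
For irrational $\beta\in(0,1)$, there is a probability measure $\nu_\beta$ on $\R$ such that
\[
\widehat\nu_\beta(\lambda):=\int e^{i\lambda\phi}d\nu_\beta(\phi)=\prod_{n\ge1}\Big(1-\frac{\lambda^2}{(2\lfloor n/\beta\rfloor+1)^2}\Big),\qquad\lambda\in\R .
\]
\end{lemma}

\begin{definition}
Let $\eta\in(0,1/2)$. An open interval $U$ with closure in $(0,\O)$ or $(\O,\pi)$ is {\em $\eta$-good} if there is a real trigonometric polynomial $T(\phi)=\cos\phi+\sum_{j\ge2}T_j\cos j\phi$ with $\frac1{2\pi}\int_{-\pi}^\pi|T|\le\frac12\inf_UA+\eta$, and if the following holds.
\begin{itemize}
\item If $U\subset(0,\O)$, then $j\t\ne\O$ on $U$ whenever $j\ge2$ and $T_j\ne0$.
\item If $U\subset(\O,\pi)$, then $d(j\t)>\t$ on $U$ whenever $j\ge2$ and $T_j\ne0$. In addition, there is a real trigonometric polynomial $P(\phi)=\sum_{j\ge1}P_j\cos j\phi$ with $|P|\le1$ and $\sup_U|P_1-A|\le\eta$, such that $d(j\t)<\t$ and $d(j\t)\ne\O$ on $U$ whenever $j\ge2$ and $P_j\ne0$.
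\end{itemize}
\end{definition}

\begin{lemma}\label{L6}
For each $\eta$, all but countably many points of $(0,\pi)$ lie in $\eta$-good intervals.
\end{lemma}

Subintervals of good intervals are good. Hence finite disjoint unions of $\eta$-good intervals cover $(0,\pi)$ up to a set of arbitrarily small measure.

\section{Proofs}\label{SecP}
\subsection{Proofs of auxiliary results}
We use the second derivative tests of van der Corput. If $g$ is real and $|g''|\ge\lambda$ on an interval, then $|\int fe^{ig}|\le C\lambda^{-1/2}(\sup|f|+\int|f'|)$; see \cite{St}, Chapter VIII. If $|g''|\asymp\lambda$ on an interval of length $N\ge1$, then $\sum e^{ig(k)}=O(N\lambda^{1/2}+\lambda^{-1/2})$; see \cite{T}, Theorem 5.9.

\medskip
{\em Proof of Lemma \ref{L1}.} Let $F$ be $fe^{-i\g\psi}$ multiplied by the indicator of $I$ or $J$. Then $F$ is Lipschitz, $|F|\le C|fs|$, and $|F'|\le|f'|+\g|fs|$. The Cauchy--Schwarz inequality with the weight $\g^2+u^2$, together with Parseval's identity, gives (i).

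If $f$ is analytic, then $fV$ is analytic and Lipschitz. Hence $fV=\sum_{k\le0}F_ke^{-ik\t}$ with $\{F_k\}\in\ell_1$, and $\langle x,fV\rangle=\sum_{k\le0}F_kx(k)$. By (\ref{V}),
\[
F_k=\e^{1-\a}K_If(k)+\e^{-\a}K_Jf(k),\qquad \langle x,fV\rangle=\e^{1-\a}\int xK_If .
\]
This gives (ii). Statement (iii) is the identity $\int_{-\pi}^\pi fV^{-1}e^{-ik\t}d\t=0$ for $k\le0$. $\Box$

\medskip
{\em Proof of Lemma \ref{L2}.} For $\xi$ in a small compact neighbourhood of $s(\supp f)$, the first statement is the stationary phase formula with a parameter (\cite{H}, Section 7.7). For other $\xi$, we have $|s-\xi|\ge c(1+|\xi|)$ on $\supp f$, and we integrate by parts twice.

For the second statement, let $r(\t)$ be the distance to the endpoints of $U$. We have $\psi''=s'\ge cr$. Write $f$ as a function from $C_c^\infty(U)$ plus a remainder $f_\delta$ supported in $\{r\le\delta\}$, with $|f_\delta|\le Cr$ and $|f_\delta'|\le C$. By the second derivative test, an interval where $2^{-l-1}\le r\le2^{-l}$ contributes $O(2^{-l/2})$ to the left side for $f_\delta$. Hence this left side is $O(\sqrt\delta)$, uniformly in $\xi$ and $\g$. The same is true of $f_\delta/\sqrt{s'}$, and $\delta$ is arbitrary. $\Box$

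\medskip
{\em Proof of Lemma \ref{L3}.} Let $g=\rho\,e^{\pm i(\g\psi-u\t)}$, extended periodically, with the sign $+$ in (i) and $-$ in (ii). On $\supp\rho$, the derivative of the phase is at least $c\g$, and its higher derivatives are $O(\g)$. By integration by parts, the Fourier coefficients of $g/q$ with indices $n\le0$ are $O((\g+|n|)^{-5})$.

Let $g_+$ be $q$ times the part of the Fourier series of $g/q$ with positive indices. Then $g_+\in\F$ is analytic with mean zero, and $g-g_+$ has $C^1$-norm $O(\g^{-3})$.

In (i), apply Lemma \ref{L1}(i) to $g-g_+$ and Lemma \ref{L1}(ii) to $g_+$. This gives $\Lambda(g,x)=O(\g^{-2})\|x\|_\e$, which is the assertion in both cases. In (ii), take $y_u=Xg_+/(2\pi)$ in case $I$ and $y_u=-Xg_+/(2\pi)$ in case $J$. Replacing $g_+$ by $g$ in the definition of $X$ and in the integral of Lemma \ref{L1}(iii) gives the required estimates. $\Box$

\medskip
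{\em Proof of Lemma \ref{L4}.} Statement (i) follows from the second derivative tests with $\lambda\asymp1/\g$ and partial summation.

For (ii)--(iv), a partition of unity allows us to assume that $\supp\chi$ lies in a short interval $Y$ around a point $\xi_0$. Let $\vt_0=\vt(\xi_0)$. Choose a smooth even $\rho$ that equals $1$ on $\pm j\vt(Y)$ and is supported near $\pm j\vt_0$. In (ii), $\rho$ is a function on $\R$ and convolutions are over $\R$. In (iii) and (iv), $\rho$ is a function on the circle and convolutions are over $\Z$.

Modify $p$ away from $Y$ so that $p\in C_c^\infty(\R)$. By Taylor's formula,
\[
|h(v-r)-h(v)e^{-ijrp'(v/\g)}|\le C(1+r^2)/\g .
\]
For each $r$, the left side vanishes for $v$ outside two intervals of length $O(\g)$. Integrating or summing against $\check\rho(r)$, we find that $h-h*\check\rho$ is $O(1/\g)$ uniformly and $O(1)$ in $L_1$ or $\ell_1$. It therefore suffices to prove the statements with $h*\check\rho$ in place of $h$.

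In (ii), if $|j|\vt_0>\O$, then $\int x(v)\check\rho(v-u)dv=0$ by the definition of $\B$. Otherwise, $s(j\vt_0)>s(\vt_0)=\xi_0$, so Lemma \ref{L3}(i) applies, and we integrate its estimate against $h(u)$. In (iii), we again have $s(j\vt_0)>\xi_0$, and we sum the estimate of Lemma \ref{L3}(i) against $h(u)$.

In (iv), if $d(j\vt_0)>\O$, then $s(j\vt_0)<\xi_0$, and we take $y=\sum_{u\in\Z}h(u)y_u$ with $y_u$ from Lemma \ref{L3}(ii). If $d(j\vt_0)<\O$, we regard $\rho$ as an element of $C_c^\infty(I)$ and take $y=\e\sum_{u\in\Z}h(u)\check\rho(\cdot-u)$. $\Box$

\medskip
{\em Proof of Lemma \ref{L5}.} We use the classical argument behind the $q$-binomial theorem; see \cite{EG} for related positivity results. Let $1<m<N$ be coprime, and let
\[
k_n=\lfloor nN/m\rfloor,\qquad \omega=e^{i\pi/N},\qquad
\Pi(z)=\prod_{n=1}^{m-1}(1-\omega^{2k_n+1}z)=\sum_{l=0}^{m-1}c_lz^l .
\]
We claim that all $c_l$ are positive. Choose an integer $r$ with $rm\equiv-1\pmod N$, and let $Q=\omega^{2r}$. We have $mk_n=nN-j$, where $j$ runs through $1,\dots,m-1$ as $n$ does. Hence $k_n\equiv rj\pmod N$, and $\Pi(z)=\prod_{j=1}^{m-1}(1-\omega Q^jz)$. Since $Q^m=\omega^{-2}$, it follows that
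\[
(1-\omega Qz)\Pi(Qz)=(1-\omega^{-1}z)\Pi(z).
\]
Comparing coefficients, we obtain
\[
c_l=\frac{\omega Q^l-\omega^{-1}}{Q^l-1}\,c_{l-1}=\frac{\sin(\pi(rl+1)/N)}{\sin(\pi rl/N)}\,c_{l-1},\qquad 1\le l\le m-1 .
\]
Neither of the consecutive integers $rl$ and $rl+1\equiv r(l-m)$ is divisible by $N$. Hence the two sines have the same sign, which proves the claim.

Place the masses $c_l/\Pi(1)$ at the points $\pi(2l-m+1)/(2N)\in[-\pi/2,\pi/2]$. Let $\t_n=\pi(2k_n+1)/(2N)$ and $\delta=\pi\lambda/(2N)$. Since $\t_{m-n}=\pi-\t_n$, this probability measure has the characteristic function
\[
\prod_{n=1}^{m-1}\frac{\sin(\t_n+\delta)}{\sin\t_n}=(\cos\delta)^{b}\prod_{1\le n<m/2}\Big(1-\frac{\sin^2\delta}{\sin^2\t_n}\Big),
\]
where $b=1$ for even $m$ and $b=0$ for odd $m$. Let $m/N\to\beta$. Then $m,N\to\infty$ and $k_n\to\lfloor n/\beta\rfloor$ for each $n$. Also, $\sin\t_n\ge2n/N$ for $n<m/2$. By dominated convergence, the product tends to the one in the lemma. We take for $\nu_\beta$ a weak limit of the measures. $\Box$

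\medskip
{\em Proof of Lemma \ref{L6}.} Let $\t=\pi\beta$, where $\beta$ is irrational and $d(j\t)\ne\O$ for all $j\ge1$. This excludes countably many points. The series $\sum\cos j\phi$ over odd $j\ge1$ represents a measure of total variation $\pi$ on the circle. If $\t<\O$, we take for $T$ a Fej\'er mean of this series of high order, divided by its first coefficient.

Let $\t>\O$. For $j=2k+1\ge3$, we have $d(j\t)\ne\t$. Moreover, $d(j\t)<\t$ if and only if $k\beta<n<(k+1)\beta$ for an integer $n$, that is, $k=\lfloor n/\beta\rfloor$. By the Rayleigh--Beatty theorem, the sequences $\lfloor n/\beta\rfloor$ and $\lfloor n/(1-\beta)\rfloor$, $n\ge1$, partition the positive integers. Hence, for odd $j\ge3$,
\[
\widehat\nu_\beta(j)=0\ \hbox{ if }d(j\t)<\t,\qquad \widehat\nu_{1-\beta}(j)=0\ \hbox{ if }d(j\t)>\t .
\]
Also, $\widehat\nu_\beta(1)=1/W(\beta)$, and (\ref{Wallis}) gives $W(\beta)W(1-\beta)=4/\pi$. Consider the series
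\[
W(\beta)\sum_{j\ge1\ {\rm odd}}\widehat\nu_\beta(j)\cos j\phi,\qquad
\frac4\pi\sum_{j\ge1\ {\rm odd}}\frac{(-1)^{(j-1)/2}}{j}\,\widehat\nu_{1-\beta}(j)\cos j\phi .
\]
The first has leading coefficient $1$ and represents a measure of total variation at most $\pi W(\beta)$. The second has leading coefficient $W(\beta)$ and represents $({\rm sign}\cos)*\nu_{1-\beta}$, which is bounded by $1$. We take for $T$ and $P$ their Fej\'er means of high order, normalising $T$ as before.

In both cases, only finitely many open conditions on $\t$ are involved. The function $W$ is continuous at irrational points, since its product converges uniformly and each factor is locally constant there. Hence a small neighbourhood of $\t$ is $\eta$-good. $\Box$

\subsection{Proof of Theorem \ref{ThM}}
The first step is to express $x(t)$ through $\Lambda$. For $\sigma\in(\sigma_-,\sigma_+)$, let
\begin{equation}\label{fs}
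f_\sigma(w)=\frac1{\zeta(w)-\sigma}=\frac{q(w)\,q(w_\sigma)}{2\sin\O\,(w-w_\sigma)(1-w_\sigma w)}.
\end{equation}
On the circle, $f_\sigma=1/(s-\sigma)$ is a smooth real even function from $\F$, and it depends smoothly on $\sigma$.

\begin{proposition}\label{P1}
Let $t$ be as in Theorem \ref{ThM}, and let $c_n=v_n/(n+t)$. Then, uniformly over $x\in\B$,
\begin{equation}\label{red}
G(t)x(t)=\e^{1-\a}\g^{-1}\big(\Lambda(f_\sigma,x)+o(\sqrt\g)\|x\|_\e\big),
\end{equation}
\begin{equation}\label{bias}
\Big|G(t)x(t)-\sum_{n\ge0}c_nx(-n)\Big|\le C\e^{1-\a}\g^{-1/2}\|x\|,\qquad
\sum_{n\ge0}|c_n|\le C\e^{-\a}\g^{-1/2}.
\end{equation}
\end{proposition}

{\em Proof.} Let $f=f_{t/\g}$ and $b=\sum_{n\ge0}c_ne^{in\t}+fV/\g$. This function is absolutely continuous and periodic. Since $V'=-i\g sV$ and $f\cdot(s-t/\g)=1$, we have
\begin{equation}\label{ode}
b'+itb=f'V/\g .
\end{equation}
The function $e^{it\t}b-G(t)$ equals $fV/\g$ at $\t=0$. By (\ref{ode}) and (\ref{V}), this function and its derivative are $O(\e^{1-\a}/\g)$ on $I$. Applying (\ref{Lip}) to it, we obtain
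\begin{equation}\label{r1}
G(t)x(t)-\sum_{n\ge0}c_nx(-n)=\e^{1-\a}\g^{-1}\Big(\int xK_If+O(\|x\|)\Big).
\end{equation}

Let $b_n$ be the Fourier coefficients of $b$. By (\ref{ode}), the sequence $(n+t)b_n$ has $\ell_2$-norm $O(\e^{-\a}/\g)$. By the assumption on $t$, the sum $\sum_{n\ge0}(n+t)^{-2}$ is bounded. Hence $\sum_{n\ge0}|b_n|=O(\e^{-\a}/\g)$. For $n\ge0$, we have $b_n=c_n+\e^{-\a}\g^{-1}(K_Jf(-n)+\e K_If(-n))$. Therefore,
\begin{equation}\label{r2}
\sum_{n\ge0}\big|c_n+\e^{-\a}\g^{-1}K_Jf(-n)\big|=O(\e^{-\a}/\g).
\end{equation}
Relations (\ref{r1}) and (\ref{r2}), with Lemma \ref{L1}(i), give (\ref{bias}). They also give (\ref{red}) with $f$ in place of $f_\sigma$. It remains to note that $N_\g(f-f_\sigma)=o(\sqrt\g)$. $\Box$

\medskip
The next step is to find the norm of $\Lambda(f_\sigma,\cdot)$. Let
\[
M_\g(f)=\g^{-1/2}\sup_{x\in\B,\ \|x\|_\e\le1}|\Lambda(f,x)|,\qquad
M=\sqrt{\frac\pi2}\,\frac{D(w_\sigma)}{\sqrt{\zeta'(w_\sigma)}}.
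\]
We denote by $\PP[F]$ the Poisson integral of $F$ at the point $w_\sigma$. Thus $\PP[\log A]=\log D(w_\sigma)$. For any polynomial $F$ without zeros in the open disc, $\PP[\log|F|]=\log|F(w_\sigma)|$.

\begin{proposition}\label{P2}
$\limsup M_\g(f_\sigma)\le M$.
\end{proposition}

{\em Proof.} Let us show first that, for any $f\in\F$ with $f(-\t)=\overline{f(\t)}$ and any $\eta\in(0,1/2)$,
\begin{equation}\label{up}
\limsup M_\g(f)\le\frac1{\sqrt{2\pi}}\int_0^\pi|f|\,(A+2\eta)\sqrt{s'}\,d\t .
\end{equation}
Both sides are seminorms of $f$ bounded by $C\|fs\|_2$. In this norm, $f|_{(0,\pi)}$ can be approximated by finite sums of functions $e^{ic}f_0$, where $c$ is a real constant, $f_0\in C_c^\infty(U)$ is real, and the intervals $U$ are disjoint and $\eta$-good. The right side is additive over such sums. It therefore suffices to consider one term, extended to negative $\t$ by symmetry.

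Let $\chi=(f_0/\sqrt{s'})\circ\vt$. Suppose that $U\subset(\O,\pi)$, so that $K_If=0$. By Lemma \ref{L2},
\[
K_Jf(k)=\sqrt{\frac2{\pi\g}}\;\chi(k/\g)\cos(\phi(k/\g)-c)
\]
up to an error with $\ell_1$-norm $O(\g^{-1/2})$. Let $T$ be the polynomial associated with $U$. By Lemma \ref{L4}(iii), replacing $\cos$ by $T$ changes $\Lambda(f,x)$ by $O(\g^{-1/2})\|x\|_\e$. Hence
\[
M_\g(f)\le\sqrt{\frac2\pi}\;\frac1\g\sum_k|\chi(k/\g)|\,|T(\phi(k/\g)-c)|+o(1).
\]
Approximate $|\chi|$ uniformly by smooth functions and $|T|$ by trigonometric polynomials. Lemma \ref{L4}(i) then shows that the right side tends to
\[
\sqrt{\frac2\pi}\cdot\frac1{2\pi}\int_{-\pi}^\pi|T|\,d\phi\cdot\int|\chi|\,d\xi .
\]
Since $\int|\chi|d\xi=\int_U|f|\sqrt{s'}d\t$, this gives (\ref{up}). For $U\subset(0,\O)$, the argument is the same, with $K_I$ in place of $K_J$, integrals in place of sums, and Lemma \ref{L4}(ii). Thus (\ref{up}) is proved, and we may let $\eta\to0$ in it.

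Now let $H$ be a polynomial with real coefficients, and let $f=f_\sigma e^{H-H(w_\sigma)}$. By (\ref{fs}), $f-f_\sigma$ is an analytic element of $\F$. Hence $M_\g(f-f_\sigma)\to0$ by Lemma \ref{L1}(ii). On the circle, (\ref{fs}) gives
\[
|f_\sigma|A\sqrt{|s'|}=\frac{1-w_\sigma^2}{|1-w_\sigma w|^2}\,B,\qquad
B=\frac{q(w_\sigma)\,A\,|1-w^2|^{1/2}}{\sqrt{2\sin\O}\,(1-w_\sigma^2)}.
\]
Therefore, by (\ref{up}),
\[
\limsup M_\g(f_\sigma)\le\sqrt{\pi/2}\;\PP[Be^{\Re H}]\,e^{-\PP[\Re H]}.
\]
Here $\Re H$ is an arbitrary real cosine polynomial. Let it run through the Fej\'er means of the bounded even function $-\log(B+\delta)$, and then let $\delta\downarrow0$. We obtain the bound $\sqrt{\pi/2}\,\exp\PP[\log B]$, which equals $M$. $\Box$

\begin{proposition}\label{P3}
$\liminf M_\g(f_\sigma)\ge M$.
\end{proposition}

{\em Proof.} Take finitely many disjoint $\eta$-good intervals $U\subset(\O,\pi)$, their polynomials $P^U$, and functions $\chi_U\in C_c^\infty(U)$ with $0\le\chi_U\le1$. Let $\tilde A=1+\sum_U(P_1^U-1)\chi_U$, extended evenly. Let $H$ be a polynomial with real coefficients such that the function
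\[
R(w)=wR_1(w),\qquad R_1(w)=(1-w^2)q(w)e^{H(w)},
\]
satisfies, on the circle,
\begin{equation}\label{mu}
\mu:=\frac{2|R|}{\tilde A\sqrt{|s'|}}\le1 .
\end{equation}
Set
\[
x_0=\sqrt{\frac\g{2\pi}}\,XR,\qquad z(k)=\sqrt{\frac\g{2\pi}}\int_JRe^{i(\g\psi-k\t)}d\t .
\]
By Lemma \ref{L1}(iii), $x_0(k)=-\e z(k)$ for $k\le0$. The function $R$ vanishes at $\t=0,\O,\pi$, and $R(-\t)=\overline{R(\t)}$. Hence the second part of Lemma \ref{L2} gives $\|x_0\|\le1+o(1)$ and
\[
z(k)=\mu\tilde A\cos\tilde\phi+o(1),\qquad \tilde\phi=\phi(k/\g)+\arg R,
\]
uniformly in $k\in\Z$. Here the functions of $\t$ are evaluated at $\vt(k/\g)$, and the main term is zero if $k/\g\notin S_-$.

The main term may exceed $1$, so we correct it by harmonics. The functions $\mu$ and $\arg R$ are smooth on each $U$. Hence
\[
h(k)=\mu\sum_U\chi_U\sum_{j\ge2}P_j^U\cos j\tilde\phi
\]
is a finite sum of chirps to which Lemma \ref{L4}(iv) applies. We obtain $y\in\B$ with $\|y\|=o(1)$ and $\|y-\e h\|_-=o(\e)$. Let $x=x_0-y$. Since
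\[
\mu\tilde A\cos\tilde\phi+h=\mu\Big[\Big(1-\sum_U\chi_U\Big)\cos\tilde\phi+\sum_U\chi_UP^U(\tilde\phi)\Big]\in[-1,1],
\]
we have $\|x\|_\e\le1+o(1)$.

Let us show that $\Lambda(f_\sigma,y)=o(\sqrt\g)$. By Lemma \ref{L1}(i), it suffices to show that $\sum_kh(k)K_Jf(k)=o(\sqrt\g)$ for real $f\in C_c^\infty((\O,\pi))$ extended evenly, because these functions approximate $f_\sigma$ on $J$ in the norm $\|fs\|_2$. By Lemma \ref{L2}, the terms of this sum are, up to a total error $o(1)$, the values of $\g^{-1/2}$ times a finite sum of chirps. Their orders are $\pm j\pm1$ with $j\ge2$, so Lemma \ref{L4}(i) gives the claim.

Further, $z(k)=o(1)$ uniformly for $k>0$. Hence $\sum_{k\le0}z(k)K_Jf_\sigma(k)$ can be extended to all $k\in\Z$ at the cost $o(\sqrt\g)$. Parseval's identity and the residue theorem now give
\[
\g^{-1/2}\Lambda(f_\sigma,x)=\frac1{\sqrt{2\pi}}\int_{-\pi}^\pi Rf_\sigma\,d\t+o(1)=\sqrt{2\pi}\,\frac{R_1(w_\sigma)}{\zeta'(w_\sigma)}+o(1).
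\]

It remains to choose $H$ and $\tilde A$. Condition (\ref{mu}) says that $\Re H\le F$, where
\[
F=\log\frac{\tilde A\sqrt{|\zeta'|}}{2|1-w^2||q|}.
\]
This function is even, integrable, and continuous with values in $(-\infty,+\infty]$. Hence it is an $L_1$-limit of cosine polynomials lying below it. Along these polynomials,
\[
R_1(w_\sigma)\to\tfrac12\sqrt{\zeta'(w_\sigma)}\,\exp\PP[\log\tilde A].
\]
Finally, let $\eta\to0$ and let $\sum_U\chi_U\to1$ in measure on $(\O,\pi)$, which is possible by Lemma \ref{L6}. Then $\PP[\log\tilde A]\to\log D(w_\sigma)$, and the lower bound tends to $M$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}.} By (\ref{red}) and Propositions \ref{P2} and \ref{P3},
\[
|G(t)|E(\e,t)=\e^{1-\a}\g^{-1/2}(M+o(1)).
\]
Hence $G(t)\ne0$ for small $\e$, and (\ref{main}) holds. The statement about (\ref{one}) follows from (\ref{bias}). $\Box$

\subsection{Proofs of the corollaries}
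{\em Proof of Corollary \ref{CorE}.} For $r\in(0,1)$, termwise integration gives
\begin{equation}\label{G}
G(t)=r^t\sum_{n\ge0}\frac{v_nr^n}{n+t}+\int_r^1u^{t-1}e^{-\g\Phi(u)}du .
\end{equation}
Let $t$ be fixed, and take $r=1/L$. We have $e^{-\g\Phi(z/L)}\to e^{-z}$ locally uniformly in $z\in\mathbb C$, and $\Phi(u)\ge cu$ on $[0,1)$. Hence
\[
L^tG(t)\to\sum_{n\ge0}\frac{(-1)^n}{n!\,(n+t)}+\int_1^\infty z^{t-1}e^{-z}dz=\Gamma(t).
\]
Since $\g\zeta'(0)=L$, relation (\ref{main}) becomes (\ref{fixed}).

Now let $\sigma\ne0$ and $w=w_{t/\g}$. If $\sigma>0$, we let $r\to0$ in (\ref{G}) and apply Laplace's method in the variable $\log u$. The exponent has the derivative $t-\g\zeta(u)$, so its only maximum is at $u=w$, and
\[
G(t)\sim w^te^{-\g\Phi(w)}\sqrt{\frac{2\pi}{\g w\zeta'(w)}}.
\]

If $\sigma<0$, take $r=|w|$. Termwise integration gives
\[
(e^{2\pi it}-1)\sum_{n\ge0}\frac{v_nr^n}{n+t}=i\int_0^{2\pi}e^{\Xi(\t)}d\t,\qquad \Xi(\t)=it\t-\g\Phi(re^{i\t}).
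\]
Here $\Re\Xi'(\t)=\g\Im\zeta(re^{i\t})$ has the sign of $\sin\t$. Also, $\Xi'(\pi)=0$ and $\Xi''(\pi)=\g w\zeta'(w)<0$. By Laplace's method at $\t=\pi$, the modulus of the first term in (\ref{G}) is asymptotic to
\[
\frac{|w|^te^{-\g\Phi(w)}}{2|\sin\pi t|}\sqrt{\frac{2\pi}{\g|w|\zeta'(w)}}.
\]
The second term is at most $|w|^{t-1}$, which is negligible because $\Phi(w_\sigma)<0$. In both cases, substitution into (\ref{main}) completes the proof. $\Box$

\medskip
{\em Proof of Corollary \ref{CorC}.} The assumption gives $E(\e,t)\le\eta+\e\sum|a_k|$ for every $\e$. Define $\e$ by $\e^{1-\a}=C_1\eta\,(\log(1/\eta))^{1/2-t}$. If $C_1$ is large, then (\ref{fixed}) gives $E(\e,t)\ge2\eta$ for small $\eta$. Hence $\sum|a_k|\ge\eta/\e$, which is the lower bound. If $C_1$ is small, then (\ref{bias}) shows that formula (\ref{one}) with exact samples has error at most $\eta\|x\|$, and that its coefficients have $\ell_1$-norm $O(\eta/\e)$. $\Box$

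\subsection{Proof of Theorem \ref{ThO}}
For (ii), choose $\rho\ge0$ with $\check\rho(0)=1$, supported so close to $0$ that $s<\sigma$ on $\supp\rho$. The signal $y_t$ from Lemma \ref{L3}(ii) satisfies $\|y_t\|_\e\le1+o(1)$ and $y_t(t)\to1$. Since $E\le1$, this proves (ii).

For (i), note that $\vt=\vt(\sigma)$, so that $s>\sigma$ on $J'=(\vt,2\pi-\vt)$. Choose $\rho\in C_c^\infty(J')$ with $\int\rho\ne0$, and let
\[
F(\t)=\sum_{k\in\Z}\frac{\check\rho(k-\tau)}{k-\tau}\,e^{-i(k-\tau)\t}.
\]
We have $F'=-i\rho$ on $[0,2\pi]$ and $F(\t+2\pi)=e^{2\pi i\tau}F(\t)$. Hence $F$ is a non-zero constant on $[-\vt,\vt]$, and the sequence $a_k=\check\rho(k-\tau)/(F(0)(k-\tau))$ satisfies (\ref{rep}). In particular, $\sum a_k=1$.

Let $x\in\B$ with $\|x\|_\e\le1$, and let $y(u)=(x(u)-x(t))/(u-t)$. Then $y\in\B$, and $\|y\|\le\O$ by Bernstein's inequality \cite{Boas}. Hence $\|y\|_\e\le C(1+|x(t)|/\e)$. Lemma \ref{L3}(i), applied to $y$ at $u=t$, gives
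\[
\sum_{k\le0}a_{k-m}(x(k)-x(t))=O(\g^{-2})(\e+|x(t)|).
\]
Since $m\to-\infty$, it follows that, uniformly over these $x$,
\begin{equation}\label{loc}
x(t)=\sum_{k\le0}a_{k-m}x(k)+o(\e).
\end{equation}

Let $a'\in\ell_1$ be any other sequence satisfying (\ref{rep}). A closed arc is a set of spectral synthesis for absolutely convergent Fourier series \cite{Katz}. Hence $a'-a$ is an $\ell_1$-limit of sequences $\check\rho_1$ with $\rho_1\in C_c^\infty(J')$. By Lemma \ref{L3}(i), relation (\ref{loc}) holds for $a'$ as well. Therefore, $\limsup E(\e,t)/\e\le\LL(\vt,\tau)$.

For the lower bound, let $Z\subset c_0(\Z)$ be the space of sequences $z(k)=\check\rho_1(-k)$, where $\rho_1$ is smooth and compactly supported in $(-\vt,\vt)\setminus\{\pm\O\}$. For each $z\in Z$, there is $x\in\B$ with
\[
\|x\|=o(1),\qquad \|x-\e z(\cdot-m)\|_-=o(\e).
\]
Indeed, if $\rho_1$ is supported in $I$, we take $x=\e\check\rho_1(m-\cdot)$. The remaining part of a general $\rho_1$ is supported, modulo $2\pi$, in the part of $J$ where $s<\sigma$, and Lemma \ref{L3}(ii) applies to it.

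By (\ref{loc}), $\liminf E(\e,t)/\e$ is therefore at least the norm of the functional $z\mapsto\sum a_kz(k)$ on $Z$. By the Hahn--Banach theorem, this norm equals $\sum|a'_k|$ for some $a'\in\ell_1$ such that $a'-a$ annihilates $Z$. By continuity, $\sum(a'_k-a_k)e^{ik\t}$ vanishes on all of $[-\vt,\vt]$. Thus $a'$ satisfies (\ref{rep}), and the norm is at least $\LL(\vt,\tau)$. $\Box$

\section*{Concluding remarks}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\begin{enumerate}
\item The factor $D$ is an effect of aliasing. The constraint $\|x\|\le1$ acts on the whole line and allows the amplitude $1$ at the top local frequency. The constraint $\|x\|_-\le\e$ acts only at the integers and allows the amplitude $\e W(\vt/\pi)$.
\item Formula (\ref{one}) is shown to be optimal only up to a constant factor. We do not give a closed formula that attains the constant in (\ref{main}).
\item The results are asymptotic for a fixed $\O$. They are not claimed to be uniform as $\O\to0$ or $\O\to\pi$, and the proof gives no rate of convergence in (\ref{main}).
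\item The two transitions $t/\g\to\sigma_\pm$ are not covered. The stationary points degenerate there, so a separate analysis would be needed.
\end{enumerate}

\end{document}
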